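# Optimal High-Probability Generalization of Differentially Private Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning tasks are games between a minimizing and a maximizing player, trained on sensitive data. For strongly-convex-strongly-concave games, Kang, Liu, Li and Wang (2022) gave high-probability bounds for a differentially private algorithm, with leading term $p^{1/4}/\sqrt{n\epsilon}$. Later work obtained faster rates, but in expectation and with extra condition-number or logarithmic factors. We determine the optimal high-probability strong primal-dual population risk up to a universal constant, jointly in the sample size, the dimension, both privacy parameters and the confidence level. The loss need not be smooth, and pure differential privacy is included. One algorithm attains the rate at all confidence levels simultaneously. The optimal rate for convex-concave problems follows as a corollary.

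## 1. Introduction

Adversarial training, policy evaluation, AUC maximization and robust optimization all ask for a saddle point of an expected loss that is known only through samples. The most demanding of the usual quality measures is the strong primal-dual (PD) population risk, which is the total amount the two players could gain by deviating. It is hard to control because the best deviation depends on the learned model, and hence on the data.

When the samples describe individuals, the model should also be differentially private (DP). Kang et al. (2022) studied this problem for $\rho$-strongly-convex-strongly-concave ($\rho$-SC-SC), $G$-Lipschitz, smooth and bounded losses in dimension $p$. From their main theorem (their Theorem 3) they report, for noisy gradient descent ascent (DP-GDA), a high-probability strong PD population risk of

$$\tilde{\mathcal O}\Big(\max\Big\{\frac{p^{1/4}}{\sqrt{n\epsilon}},\ \frac{p^{3/4}}{n\epsilon^{3/2}},\ \frac1{n^{2/3}}\Big\}\Big).$$

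Zhang et al. (2022) and Bassily, Guzmán and Menart (2023) later proved faster rates in expectation, losing powers of the condition number and of $\log n$, respectively.

We show that the optimal risk at confidence $1-\zeta$ is $\Theta(G^2r/\rho)$, where

$$r=r(n,\zeta)=\min\left\{1,\ \frac{\log\frac1\zeta}{n}+\frac{p\min\{p,\log\frac1\delta\}+\min\{\log\frac1\zeta,\log\frac1\delta\}^2}{n^2\epsilon^2}\right\}\tag{1}$$

and $\log(1/0)=\infty$. Our contributions are the following.

1. We give an $(\epsilon,\delta)$-DP algorithm with risk $\mathcal O(G^2r/\rho)$ for every $\zeta$. It needs no smoothness and allows $\delta=0$. We cover all four measures in the main theorem of Kang et al.
2. We prove a matching lower bound for $\delta\le(100n)^{-2}$ and $\zeta\le1/100$.
3. We extend the result to problems in which only the population risk is SC-SC, and to convex-concave problems.

The proof has two steps. First, we give each sample its own copy of the deviating player. This makes a strong form of stability available, and it implies that on *every* dataset a model trained on a random half usually does well on the other half. Second, because this holds for every dataset, we can repeat the split until validation succeeds, at only a constant factor in privacy.

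Section 2 reviews earlier work and Section 3 fixes notation. Section 4 gives the algorithm and its privacy guarantee, and Section 5 its generalization bounds. Section 6 compares rates and Section 7 concludes. Proofs are in the Appendix.

## 2. Related Work

Without privacy, stability bounds for minimax problems were developed by Zhang et al. (2021), Farnia and Ozdaglar (2021) and Lei et al. (2021). Li and Liu (2022) obtained fast high-probability rates for smooth SC-SC losses. For minimization, such rates are due to Klochkov and Zhivotovskiy (2021), and Nguyen-Cung and Nguyen (2026) removed their $\log n$ factor. These stability bounds do not directly control the strong PD risk of a nonsmooth game, where the best deviation need not be a Lipschitz function of the model.

With privacy, Boob and Guzmán (2021) and Yang et al. (2022) obtained optimal rates for the weak PD risk. For the expected strong PD risk, Zhang et al. (2022) treated smooth SC-SC losses. Bassily, Guzmán and Menart (2023, 2024) treated convex-concave losses by recursive regularization. Lowy (2026) gave nearly matching high-probability bounds for pure-DP convex minimization.

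Several of our tools are borrowed. The sampling step is an exponential mechanism (McSherry and Talwar 2007), whose approximate privacy and stability for strongly convex minimization were shown by Gopi, Lee and Liu (2022). Our relaxation is a per-sample Moreau envelope, a device used in private minimization by Bassily et al. (2019); we apply it to the deviation rather than the model. We use the triangular maps of Knothe (1957), and Maurey's (1991) derivation of concentration from the Prékopa–Leindler inequality. Our second-moment calculation is related to that of Feldman and Vondrák (2018). Repeating a private algorithm until it passes a test comes from Liu and Talwar (2019). The lower bound adapts the arguments of Barber and Duchi (2014) and Steinke and Ullman (2016).

## 3. Preliminaries

### 3.1. Differential Privacy

A dataset is a tuple $S\in\mathcal Z^n$. We write $S\sim S'$ if the two differ in at most one position.

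**Definition 1** (Dwork and Roth 2014). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in O]\le e^\epsilon\,\mathbb P[\mathcal A(S')\in O]+\delta$ for all $S\sim S'$ and all events $O$.

Throughout, $\epsilon\in(0,1]$, $\delta\in[0,1/2]$ and $\zeta\in(0,1/2]$. The letters $C,c$ denote positive universal constants.

### 3.2. Minimax Paradigm

Let $\mathcal W,\mathcal V\subset\mathbb R^p$ be compact and convex, and put $\mathcal U=\mathcal W\times\mathcal V$. Let $d\le2p$ be the dimension of $\mathcal U$. We ignore the trivial case $d=0$ and identify the affine hull of $\mathcal U$ with $\mathbb R^d$. For a loss $\ell(w,v;z)$, integrable in $z$, let $L$ be its mean under a distribution $\mathcal P$ and $L_S$ its average over $S$.

**Definition 2.** The strong PD population risk of $u=(w,v)$ and the primal risk of $w$ are

$$\triangle(u)=\max_{v'}L(w,v')-\min_{w'}L(w',v),\qquad R(w)=\max_{v'}L(w,v').$$

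Replacing $L$ by $L_S$ defines $\triangle_S$ and $R_S$.

**Assumption 1.** For every $z$, $\ell$ is $\rho$-strongly convex in $w$ and $\rho$-strongly concave in $v$.

**Assumption 2.** For every $z$, $\ell$ is $G$-Lipschitz in $w$ and in $v$, in the Euclidean norm.

Differentiability is not assumed. Multiplying the parameters by $\rho/(\sqrt2G)$ and the loss by $\rho/(2G^2)$ gives $\rho=1$ and $G=1/\sqrt2$. We use these units in Sections 4 and 5.1 and in the upper-bound proofs.

For a model $u=(w,v)$ and a deviation $y=(w',v')$, define

$$h_z(u,y)=\ell(w,v';z)-\ell(w',v;z).$$

This function is antisymmetric and 1-Lipschitz in each argument. It is 1-strongly convex in $u$ and 1-strongly concave in $y$. Moreover, $\triangle(u)=\max_y\mathbb E_zh_z(u,y)$.

### 3.3. Algorithmic Stability

**Definition 3.** A family $(X_A)_A$ of random vectors, indexed by datasets and defined on one probability space, is *$\gamma$-argument-stable in mean square* if $\mathbb E\|X_A-X_{A'}\|^2\le\gamma^2$ whenever $A\sim A'$.

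The common probability space matters, because our analysis compares four datasets at once.

## 4. Differentially Private Sampling and Validation

Let $n=2m$, discarding one sample if necessary. Arrange $S$ in pairs $(z_{i,+1},z_{i,-1})_{i\le m}$. A sign vector $x\in\{\pm1\}^m$ selects the training half $S_x=(z_{i,x_i})_{i\le m}$ and the validation half $S_{-x}$.

For $A=(z_1,\dots,z_m)$ and $Y=(y_1,\dots,y_m)\in\mathcal U^m$ with mean $\bar y$, define the *relaxed gap* $\Psi_A$ by

$$H_A(u,Y)=\frac1m\sum_{i=1}^mh_{z_i}(u,y_i)-\frac12\sum_{i=1}^m\|y_i-\bar y\|^2,\qquad\Psi_A(u)=\max_YH_A(u,Y).$$

Let $Y_A(u)$ be the unique maximizer. Set

$$\Lambda=\log\frac{16}\delta,\qquad k=\frac{(m\epsilon/500)^2}{\min\{d,\Lambda\}},\qquad\tau=\sqrt{\frac{8d}k+\frac{1000}m},\qquad f_A=k(\Psi_A-\min\Psi_A).$$

Let $\pi_A$ be the distribution on $\mathcal U$ with density proportional to $e^{-f_A}$. If $\Lambda<d$, let $Q_A=\pi_A$. Otherwise, let $Q_A$ have density proportional to $\exp(-\min\{f_A,3\sqrt{df_A}\})$.

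**Algorithm 1 (DP-SV).**

1. Draw $x$ uniformly from $\{\pm1\}^m$, then draw $u\sim Q_{S_x}$.
2. Compute $s_{S,x}(u)=\max\{\triangle_{S_x}(u),\triangle_{S_{-x}}(u)\}^{1/2}$.
3. Return $\hat u=u$ with probability
$$\alpha_{S,x}(u)=\Big(\exp\big(-\tfrac{m\epsilon}{12}(s_{S,x}(u)-\tau)_+\big)-\tfrac\delta{16}\Big)_+.$$
Otherwise go back to step 1 with fresh randomness.

Only $\hat u=(\hat w,\hat v)$ is released.

**Theorem 1.** Under Assumptions 1 and 2, DP-SV is $(\epsilon,\delta)$-DP. On every dataset, the expected number of rounds is at most two.

**Remark 1.** DP-SV uses exact samples from $Q_A$. Our results are statistical, and we make no claim about gradient complexity. In particular, we do not claim that DP-GDA attains (1).

## 5. Generalization Performance

### 5.1. Stability Analysis

Equip $(\mathbb R^d)^m$ with the Euclidean norm given by $|Y|^2=\|\bar y\|^2+\sum_i\|y_i-\bar y\|^2$.

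**Theorem 2.** Under Assumptions 1 and 2, there are random vectors $U_A\sim\pi_A$ on one probability space such that $(U_A,Y_A(U_A))$ is $(14/m)$-argument-stable in mean square. That is, for $A\sim A'$,

$$\mathbb E\big[\|U_A-U_{A'}\|^2+|Y_A(U_A)-Y_{A'}(U_{A'})|^2\big]\le(14/m)^2.$$

**Remark 2.** The vector $a_i=m(y_i-\bar y)$ is a supergradient of the $i$-th loss at its own deviation $y_i$. Theorem 2 says that replacing one sample changes these $m$ vectors by only $\mathcal O(1)$ in *total* expected squared norm. This property takes the place of smoothness.

**Lemma 1.** Under Assumptions 1 and 2, for every fixed $S$, a round of DP-SV returns with probability at least $1/2$.

### 5.2. Utility Bounds via Stability

**Theorem 3.** Let Assumptions 1 and 2 hold, let $S\sim\mathcal P^n$, and let $r$ be as in (1). For every $\zeta$, each of the following holds with probability at least $1-\zeta$.

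(a) The strong PD population and empirical risks satisfy
$$\max\{\triangle(\hat u),\triangle_S(\hat u)\}\le CG^2r/\rho.$$

(b) The excess primal population risk satisfies
$$R(\hat w)-\min_wR(w)\le CG^2r/\rho.$$

(c) If also $0\le\ell\le M_\ell$, then for $\iota\in(0,1)$ the plain and primal generalization errors satisfy
$$\max\Big\{L(\hat u)-\frac{L_S(\hat u)}{1-\iota},\ R(\hat w)-\frac{R_S(\hat w)}{1-\iota}\Big\}\le\frac C{1-\iota}\Big(\frac{G^2r}\rho+\frac{M_\ell\log(1/\zeta)}{\iota n}\Big).$$

**Remark 3.** In the cases $p\ge\log(1/\delta)$ and $\delta=0$, part (a) gives respectively

$$\mathcal O\Big(\frac{G^2}\rho\Big[\frac{\log(1/\zeta)}n+\frac{p\log(1/\delta)}{n^2\epsilon^2}\Big]\Big)\quad\text{and}\quad\mathcal O\Big(\frac{G^2}\rho\Big[\frac{\log(1/\zeta)}n+\frac{(p+\log(1/\zeta))^2}{n^2\epsilon^2}\Big]\Big).$$

The algorithm does not depend on $\zeta$. Integrating the tail therefore gives $\mathbb E\triangle(\hat u)\le CG^2r(n,1/2)/\rho$, which also bounds the weak PD risk.

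**Corollary 1.** Suppose that Assumption 2 holds and each $\ell(\cdot,\cdot;z)$ is only convex-concave. In each case below, some $(\epsilon,\delta)$-DP algorithm attains the stated bound with probability at least $1-\zeta$.

(a) If $L$ is $\rho$-SC-SC, then $\triangle(\hat u)\le CG^2r/\rho$.

(b) If $\mathcal W$ and $\mathcal V$ have diameter at most $B$, then $\triangle(\hat u)\le CGB\sqrt r$.

### 5.3. Optimality

**Theorem 4.** Let $\delta\le(100n)^{-2}$ and $\zeta\le1/100$. For all $p,G,\rho$, there are domains and a smooth loss satisfying Assumptions 1 and 2 with the following property. For every $(\epsilon,\delta)$-DP algorithm there is a distribution under which, with probability greater than $\zeta$,

$$\triangle(\hat u)\ge R(\hat w)-\min_wR(w)\ge cG^2r/\rho.$$

In the setting of Corollary 1(b), the same statement holds with lower bound $cGB\sqrt r$.

## 6. Comparisons with Related Work

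### 6.1. Non-DP General Minimax Setting

For smooth SC-SC losses, the stability bounds of Li and Liu (2022) have order $1/n$ up to condition-number and logarithmic factors. For nonsmooth losses, the one-pass method of Yan et al. (2020) has strong PD risk $\tilde{\mathcal O}(1/n)$ with high probability. Theorems 3 and 4 show that the cost of adding privacy is the second fraction in (1).

### 6.2. DP-Minimax Settings

Table 1 lists bounds on the strong PD population risk. We suppress $G$, $\rho$ and $B$, write $\kappa$ for the condition number, and put $\beta=\sqrt{p\log(1/\delta)}/(n\epsilon)$.

| Work | Loss | Guarantee | $\delta=0$ | Bound |
|---|---|---|---|---|
| Kang et al. (2022) | smooth SC-SC | probability $1-\zeta$, $\zeta>e^{-p/8}$ | no | leading term $\tilde{\mathcal O}(p^{1/4}/\sqrt{n\epsilon})$ |
| Zhang et al. (2022) | smooth SC-SC | expectation | no | $\kappa^2(1/n+\beta^2)$ |
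| **Theorem 3** | SC-SC | probability $1-\zeta$ | yes | $r$ (optimal) |
| Bassily et al. (2023) | convex-concave | expectation | no | $\log^{3/2}(n)/\sqrt n+\beta\log^2n$ |
| **Corollary 1(b)** | convex-concave | probability $1-\zeta$ | yes | $\sqrt r$ (optimal) |

*Table 1: Strong PD population risk under differential privacy.*

At constant confidence, $r=\mathcal O(1/n+\beta^2)$, so the factors in $\kappa$ and $\log n$ disappear. To our knowledge, neither the sharp dependence on $\zeta$ nor the sharp pure-DP rate has appeared in the literature.

Taking $\mathcal V$ to be a point gives convex minimization. There, under pure DP and moment assumptions on the gradients, Lowy (2026) has $p\log(1/\zeta)$ in the upper bound and $p+\log(1/\zeta)$ in the lower bound. Corollary 1(b) attains the additive form for Lipschitz losses.

## 7. Conclusion

We have determined the high-probability strong PD risk of private SC-SC and convex-concave learning up to universal constants, under both pure and approximate privacy. Smoothness does not improve the worst-case rate. We leave open whether a first-order method with nearly linear cost can attain (1) in all regimes.

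## A. Details of Proofs

We repeatedly use that a 1-strongly concave function lies at least $t^2/2$ below its maximum at distance $t$ from its maximizer.

Since $h_z(u,u)=0$, strong concavity and Lipschitz continuity give, for $0<t<1$,

$$t\,h_z(u,y)+\tfrac{t(1-t)}2\|u-y\|^2\le h_z(u,u+t(y-u))\le t\|u-y\|.$$

Dividing by $t$ and letting $t\to0$ yields $h_z(u,y)\le\|u-y\|-\frac12\|u-y\|^2$. With antisymmetry, this shows

$$\operatorname{diam}\mathcal U\le2,\qquad0\le\triangle,\triangle_S\le1/2.\tag{2}$$

Saddle points exist by the minimax theorem, so $\min\triangle=\min\triangle_A=0$.

### A.1. Properties of the Relaxed Gap

The function

$$H_A(u,Y)+\tfrac12|Y|^2=\frac1m\sum_i\big[h_{z_i}(u,y_i)+\tfrac12\|y_i\|^2\big]-\frac1{2m}\sum_i\|y_i-\bar y\|^2$$

is concave in $Y$. Thus $H_A$ is 1-strongly concave in $Y$ for the norm $|\cdot|$. It is also 1-strongly convex and 1-Lipschitz in $u$, so $\Psi_A$ is convex and continuous. Define the metric

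$$D_A(u,u')=\big(\|u-u'\|^2+|Y_A(u)-Y_A(u')|^2\big)^{1/2}.$$

**Lemma 2.** Let $A\sim A'$ be datasets of any size $m$, and let $u,u'\in\mathcal U$.

(a) $\triangle_A\le\Psi_A\le\triangle_A+1/(2m)$.

(b) Write $Y_A(u)=(y_i)$ and $a_i=m(y_i-\bar y)$. Then $\sum_ia_i=0$, $\|a_i\|\le1$, and for all $y\in\mathcal U$,
$$h_{z_i}(u,y)\le h_{z_i}(u,y_i)+\langle a_i,y-y_i\rangle-\tfrac12\|y-y_i\|^2.$$

(c) With $\bar u=(u+u')/2$,
$$\Psi_A(u)+\Psi_A(u')-2\Psi_A(\bar u)\ge\tfrac12D_A(u,\bar u)^2+\tfrac12D_A(u',\bar u)^2\ge\tfrac14D_A(u,u')^2.$$

(d) We have $|Y_A(u)-Y_{A'}(u)|\le3/m$, and $\phi=\Psi_{A'}-\Psi_A$ satisfies
$$|\phi(u)-\phi(u')|\le\frac4mD_A(u,u')+\frac4{m^2}.$$

(e) Replacing $A$ by $A'$ changes $\sqrt{\Psi_A(u)-\min\Psi_A}$ by at most $9/m$, and $\sqrt{\triangle_A(u)}$ by at most $3/m$.

*Proof.* (a) For the lower bound, take all $y_i$ equal. For the upper bound, use $h_{z_i}(u,y_i)\le h_{z_i}(u,\bar y)+\|y_i-\bar y\|$ and $t-mt^2/2\le1/(2m)$.

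(b) Since $\sum_i\|y_i-\bar y\|^2=\min_q\sum_i\|y_i-q\|^2$, the centre may be treated as a separate variable of the maximization. Hence, with $\bar y$ fixed at its optimal value, $y_i$ maximizes the $(m+1)$-strongly concave function $y\mapsto h_{z_i}(u,y)-\frac m2\|y-\bar y\|^2$. Its value at $y$ is at least $\frac{m+1}2\|y-y_i\|^2$ below its value at $y_i$. Expanding the squares gives the stated inequality. Taking $y=\bar y$ then gives $m\|y_i-\bar y\|^2\le\|y_i-\bar y\|$, so $\|a_i\|\le1$.

(c) Put $Y^\circ=Y_A(\bar u)$. Strong convexity gives

$$2\Psi_A(\bar u)\le H_A(u,Y^\circ)+H_A(u',Y^\circ)-\tfrac12\|u-\bar u\|^2-\tfrac12\|u'-\bar u\|^2.$$

Now use $H_A(u,Y^\circ)\le\Psi_A(u)-\frac12|Y^\circ-Y_A(u)|^2$, and the same bound at $u'$. The second inequality in (c) follows from the triangle inequality.

(d) Suppose the datasets differ in position $j$, and let $\Gamma=H_{A'}-H_A$. This function is $(2/m)$-Lipschitz in each of $u$ and $y_j$, and depends on nothing else. Since $\|y_j\|\le\sqrt2|Y|$, it is $(2\sqrt2/m)$-Lipschitz in $Y$ and $(4/m)$-Lipschitz in $(u,Y)$ jointly.

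Let $t=|Y_A(u)-Y_{A'}(u)|$. Adding the strong concavity inequalities at the two maximizers gives $t^2\le2\sqrt2\,t/m$, so $t\le3/m$. Moreover,

$$0\le\phi(u)-\Gamma(u,Y_A(u))\le\frac{2\sqrt2\,t}m-\frac{t^2}2\le\frac4{m^2}.$$

Apply this at $u$ and $u'$, and use the joint Lipschitz bound.

(e) Let $u^\circ$ minimize $\Psi_A$, and put $t=\sqrt{\Psi_A(u)-\Psi_A(u^\circ)}$. Part (c) gives $D_A(u,u^\circ)\le2t$. By (d),

$$\Psi_{A'}(u)-\min\Psi_{A'}\ge\Psi_{A'}(u)-\Psi_{A'}(u^\circ)\ge t^2-8t/m-4/m^2,$$

which is at least $(t-9/m)^2$ when $t\ge9/m$.

Next let $t=\sqrt{\triangle_A(u)}$, and let $y$ attain $\triangle_A(u)$. Since $h_z(u,u)=0$, we have $\|u-y\|\le\sqrt2\,t$. Therefore

$$\triangle_{A'}(u)\ge t^2-2\|u-y\|/m\ge t^2-3t/m,$$

which is at least $(t-3/m)^2$ when $t\ge3/m$. Exchanging $A$ and $A'$ completes both claims. ∎

### A.2. Proof of Theorem 1

We use Lemma 1, whose proof in A.3 and A.4 does not involve privacy. It immediately bounds the expected number of rounds. Put $\delta_0=\delta/16$.

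**Step 1: sampling from $Q_A$ is $(\epsilon/4,\delta_0)$-DP.**

Suppose $\Lambda\ge d$. The map $t\mapsto\min\{t^2,3\sqrt d\,t\}$ is $6\sqrt d$-Lipschitz on $[0,\infty)$. By Lemma 2(e), the exponent defining $Q_A$ changes by at most $54\sqrt{dk}/m\le\epsilon/8$ between adjacent datasets. The normalized density therefore changes by a factor of at most $e^{\epsilon/4}$.

Suppose $\Lambda<d$. The Prékopa–Leindler inequality states that nonnegative measurable functions with $F_1(u)F_2(u')\le F_3(\frac{u+u'}2)^2$ for all $u,u'$ satisfy $\int F_1\int F_2\le(\int F_3)^2$. For $t\ge1$, take $F_1=e^{-k\Psi_A+tk\phi}$ and $F_2=e^{-k\Psi_A-tk\phi}$ on $\mathcal U$, and zero elsewhere. With $D=D_A(u,u')$, Lemma 2(c,d) gives

$$F_1(u)F_2(u')\le e^{-2k\Psi_A(\bar u)}\,e^{k(-D^2/4+4tD/m+4t/m^2)}\le e^{-2k\Psi_A(\bar u)}\,e^{20kt^2/m^2}.$$

Hence $\mathbb Ee^{tk\phi}\,\mathbb Ee^{-tk\phi}\le e^{20kt^2/m^2}$, with expectations under $\pi_A$.

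The privacy loss is $X=\log(d\pi_A/d\pi_{A'})=k\phi+\log\mathbb Ee^{-k\phi}$. Jensen's inequality gives $(\mathbb Ee^{-k\phi})^t\le\mathbb Ee^{-tk\phi}$, so $\mathbb Ee^{tX}\le e^{20kt^2/m^2}$. Taking $t=8\Lambda/\epsilon$ yields $\mathbb P[X>\epsilon/4]\le e^{\Lambda-2\Lambda}=\delta_0$. This proves Step 1.

**Step 2: conditioning on acceptance.**

Define $\nu_S(O)=\mathbb E_x\int_O\alpha_{S,x}\,dQ_{S_x}$ and $N_S=\nu_S(\mathcal U)$. The output has law $\nu_S/N_S$, and $N_S\ge1/2$ by Lemma 1.

For $S\sim S'$, Lemma 2(e) gives $|s_{S,x}-s_{S',x}|\le3/m$. Thus $\alpha_{S,x}\le e^{\epsilon/4}\alpha_{S',x}+\delta_0$. Applying Step 1 to the $[0,1]$-valued function $\alpha_{S',x}\mathbf 1_O$ gives

$$\nu_S(O)\le e^{\epsilon/2}\nu_{S'}(O)+3\delta_0.$$

Exchanging the datasets and taking $O=\mathcal U$ gives $N_{S'}/N_S\le e^{\epsilon/2}+6\delta_0$. Therefore

$$\frac{\nu_S(O)}{N_S}\le e^{\epsilon/2}(e^{\epsilon/2}+6\delta_0)\frac{\nu_{S'}(O)}{N_{S'}}+6\delta_0\le e^\epsilon\frac{\nu_{S'}(O)}{N_{S'}}+16\delta_0.\qquad∎$$

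### A.3. Proof of Theorem 2

**Lemma 3.** On one probability space, we can assign to every continuous $\Phi:\mathcal U\to\mathbb R$ a random vector $U_\Phi$ with density proportional to $e^{-\Phi}$, so that the following holds. For any $\Phi,\Phi'$, with $\bar U=(U_\Phi+U_{\Phi'})/2$,

$$\mathbb E[\Phi(U_\Phi)+\Phi'(U_{\Phi'})]\le\mathbb E[\Phi(\bar U)+\Phi'(\bar U)].$$

*Proof.* We use Knothe's construction. Let $\pi=e^{-\Phi}/Z$ be the normalized density on the interior of $\mathcal U$, and let $\xi$ be uniform on $(0,1)^d$. Recursively, let $T_l(\xi)$ be the $\xi_l$-quantile of the $l$-th coordinate under $\pi$, conditional on the earlier coordinates being $T_1(\xi),\dots,T_{l-1}(\xi)$. Set $U_\Phi=T(\xi)$, which has density $\pi$.

Each conditional law has a positive continuous density on an open interval. Thus $T_l$ depends only on $\xi_1,\dots,\xi_l$, is increasing and $C^1$ in $\xi_l$, and $\prod_l\partial_lT_l=1/\pi(T)$.

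Define $T',\pi',Z'$ in the same way from $\Phi'$, and let $\bar T=(T+T')/2$. The AM–GM inequality gives

$$\prod_l\partial_l\bar T_l\ge\big(\pi(T)\pi'(T')\big)^{-1/2}.$$

Let $q=e^{-(\Phi+\Phi')/2}\mathbf 1_{\mathcal U}$. Cauchy–Schwarz, followed by one-dimensional substitutions in the order $\xi_d,\dots,\xi_1$, gives

$$\sqrt{ZZ'}\ge\int q\ge\mathbb E\Big[q(\bar T)\prod_l\partial_l\bar T_l\Big]\ge\sqrt{ZZ'}\;\mathbb Ee^{[\Phi(T)+\Phi'(T')-\Phi(\bar T)-\Phi'(\bar T)]/2}.$$

Jensen's inequality finishes the proof. ∎

To prove Theorem 2, take $U_A=U_{k\Psi_A}$. For $A\sim A'$, write $U=U_A$, $U'=U_{A'}$, $t_1=D_A(U,\bar U)$ and $t_2=D_A(U',\bar U)$. Lemma 2(c), Lemma 3 and Lemma 2(d), in that order, give

$$\begin{aligned}\tfrac12\mathbb E(t_1^2+t_2^2)&\le\mathbb E[\Psi_A(U)+\Psi_A(U')-2\Psi_A(\bar U)]\le\mathbb E[\phi(\bar U)-\phi(U')]\\&\le\frac4m\mathbb Et_2+\frac4{m^2}\le\tfrac14\mathbb Et_2^2+\frac{20}{m^2}.\end{aligned}$$

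Hence

$$\mathbb ED_A(U,U')^2\le\mathbb E(t_1+t_2)^2\le\tfrac32\mathbb E(2t_1^2+t_2^2)\le120/m^2.$$

By Lemma 2(d), replacing $Y_A(U')$ with $Y_{A'}(U')$ adds at most $3/m$ to the root mean square distance. Finally, $\sqrt{120}+3<14$. ∎

### A.4. Proof of Lemma 1

**Step 1: two facts about the sampler.**

The function $f=f_A$ is convex and has minimum $0$ at some $u^\circ$. So $f(u^\circ+\theta(u-u^\circ))\le\theta f(u)$ for $0<\theta<1$. A change of variables gives $Z:=\int e^{-f}\ge\theta^d\int e^{-\theta f}$, that is, $\mathbb E_{\pi_A}e^{(1-\theta)f}\le\theta^{-d}$. Jensen's inequality and $\theta\uparrow1$ give the standard bound $\mathbb E_{\pi_A}f\le d$. By Lemma 2(a),

$$\mathbb E_{\pi_A}\triangle_A\le\mathbb E_{\pi_A}\Psi_A\le\frac dk+\frac1{2m}.\tag{3}$$

The same scaling gives, for $t\ge1$,

$$\operatorname{vol}\{f\le td\}\le t^d\operatorname{vol}\{f\le d\}\le(et)^dZ.$$

The exponent $\min\{f,3\sqrt{df}\}$ equals $f$ on $\{f\le9d\}$. It is at least $9jd$ on $\{9j^2d<f\le9(j+1)^2d\}$ for $j\ge1$. Consequently

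$$\int e^{-\min\{f,3\sqrt{df}\}}\le Z+Z\sum_{j\ge1}\big(9e(j+1)^2e^{-9j}\big)^d\le1.02\,Z.$$

This exponent never exceeds $f$. So, under either definition of $Q_A$,

$$Q_A\ge\pi_A/1.02.\tag{4}$$

**Step 2: the gap on the validation half.**

Fix $S$. Let $x$ be uniform and independent of the coupling in Theorem 2. Write $U(x)=U_{S_x}$ and $Y(x)=Y_{S_x}(U(x))$, with components $y_i(x)$ and mean $\bar y(x)$. Put

$$a_i(x)=m\big(y_i(x)-\bar y(x)\big),\qquad\eta_i(x)=h_{z_{i,x_i}}\big(U(x),y_i(x)\big).$$

Let $x^i$ be $x$ with its $i$-th sign flipped. The validation sample $z_{i,-x_i}$ is a training sample for $x^i$, so Lemma 2(b) applies to it at $U(x^i)$.

For $y\in\mathcal U$, write $y-y_i(x^i)=q+e_i$, where $q=y-\bar y(x)$ and $e_i=\bar y(x)-y_i(x^i)$. We have $\|q+e_i\|^2\ge\frac12\|q\|^2-\|e_i\|^2$, and $\|e_i\|\le2$ by (2). Lipschitz continuity and Lemma 2(b) therefore give

$$h_{z_{i,-x_i}}(U(x),y)\le\eta_i(x^i)+\|U(x)-U(x^i)\|+2\|e_i\|+\langle a_i(x^i),q\rangle-\tfrac14\|q\|^2.$$

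Average over $i$ and maximize over $q\in\mathbb R^d$:

$$\triangle_{S_{-x}}(U(x))\le\frac1m\sum_i\Big[\eta_i(x^i)+\|U(x)-U(x^i)\|+2\|e_i\|\Big]+\Big\|\frac1m\sum_ia_i(x^i)\Big\|^2.\tag{5}$$

The vectors $x^i$ and $x$ have the same law. The penalty term in $H_{S_x}(U(x),Y(x))$ is at most $1/(2m)$, since $\|a_i\|\le1$. So (3) gives

$$\mathbb E\frac1m\sum_i\eta_i(x^i)=\mathbb E\frac1m\sum_i\eta_i(x)\le\frac dk+\frac1m.$$

Theorem 2 gives $\mathbb E\|U(x)-U(x^i)\|\le14/m$. Since $e_i=\bar y(x)-\bar y(x^i)-a_i(x^i)/m$, it also gives $\mathbb E\|e_i\|\le15/m$.

**Step 3: the last term of (5).**

Let $g_i(x)=a_i(x^i)-a_i(x)$. Then $\sum_ig_i(x)=\sum_ia_i(x^i)$, $\|g_i\|\le2$, and $g_i(x^i)=-g_i(x)$. For $i\ne j$,

$$\mathbb E\langle g_i(x),g_j(x)\rangle=\tfrac14\,\mathbb E\langle g_i(x)-g_i(x^j),\ g_j(x)-g_j(x^i)\rangle.$$

To check this, expand the right side. In the three terms that contain flips, change variables by flipping $i$, $j$, or both. All four signed terms become $\mathbb E\langle g_i(x),g_j(x)\rangle$.

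Also, $\mathbb E\|g_i(x)-g_i(x^j)\|^2\le4\,\mathbb E\|a_i(x)-a_i(x^j)\|^2$. Using $\langle a,b\rangle\le\frac12(\|a\|^2+\|b\|^2)$ and then Theorem 2,

$$\mathbb E\Big\|\sum_ig_i\Big\|^2\le4m+\sum_j\sum_i\mathbb E\|a_i(x)-a_i(x^j)\|^2\le4m+m^2\sum_j\mathbb E|Y(x)-Y(x^j)|^2\le200m.$$

**Step 4: acceptance.**

Substituting into (5) gives $\mathbb E\triangle_{S_{-x}}(U(x))\le d/k+245/m$. With (3),

$$\mathbb E\,s_{S,x}(U(x))^2\le2d/k+246/m\le\tau^2/4.$$

By Markov's inequality and (4), a round has $s_{S,x}(u)\le\tau$ with probability at least $0.75/1.02$. On that event it returns with probability at least $15/16$. The product exceeds $1/2$. ∎

### A.5. Proof of Theorem 3

**Lemma 4.** Fix $u\in\mathcal U$ and let $A\sim\mathcal P^m$, for any $m\ge1$. With probability at least $1-\zeta$,

$$\Big|\sqrt{\triangle_A(u)}-\sqrt{\triangle(u)}\Big|\le4\sqrt{\log(2/\zeta)/m}.$$

*Proof.* Let $X=\sqrt{\triangle_A(u)}$. Jensen's inequality gives $\mathbb EX^2\ge\triangle(u)$.

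Let $y_A$ attain $\triangle_A(u)$, and obtain $A'$ by resampling $z_1$. Adding the two strong concavity inequalities gives $\|y_A-y_{A'}\|\le2/m$. By symmetry, and because $z_1$ is independent of $A'$,

$$\mathbb EX^2=\mathbb Eh_{z_1}(u,y_A)\le\mathbb Eh_{z_1}(u,y_{A'})+2/m\le\triangle(u)+2/m.$$

By Lemma 2(e), $X$ has bounded differences $3/m$. The Efron–Stein inequality gives $\operatorname{Var}X\le9/(4m)$. Together these imply $|\mathbb EX-\sqrt{\triangle(u)}|\le3/(2\sqrt m)$. McDiarmid's inequality, $\mathbb P[|X-\mathbb EX|>t]\le2e^{-2mt^2/9}$, completes the proof. ∎

**Part (a): the strong PD risks.** Set

$$t_1=\tau+\frac{12}{m\epsilon}\min\{\log(4/\zeta),\Lambda\},\qquad t_2=t_1+4\sqrt{\log(8/\zeta)/m},$$

and let $\mathcal B_S=\{u:\max\{\triangle(u),\triangle_S(u)\}>t_2^2\}$.

Consider a single round, with $S\sim\mathcal P^n$. If $s_{S,x}(u)>t_1$, the round returns with probability at most $\zeta/4$.

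If $s_{S,x}(u)\le t_1$, then $\triangle_S(u)\le\frac12(\triangle_{S_x}(u)+\triangle_{S_{-x}}(u))\le t_1^2$. In this case $u\in\mathcal B_S$ forces

$$\sqrt{\triangle(u)}-\sqrt{\triangle_{S_{-x}}(u)}>t_2-t_1.$$

Given $x$, the half $S_{-x}$ has law $\mathcal P^m$ and is independent of the proposal $u$. By Lemma 4, the displayed event has probability at most $\zeta/4$.

Thus $\mathbb E_S\nu_S(\mathcal B_S)\le\zeta/2$. Since $N_S\ge1/2$ for every $S$,

$$\mathbb P[\hat u\in\mathcal B_S]=\mathbb E_S\big[\nu_S(\mathcal B_S)/N_S\big]\le\zeta.$$

Finally, $d\le2p$ and $\Lambda\le5\log(1/\delta)$ give $\min\{t_2^2,1/2\}\le Cr$. Apply (2) and return to the original units.

**Part (b): the excess primal risk.** Since $\min_{w'}L(w',\hat v)\le\min R$, we have $R(\hat w)-\min R\le\triangle(\hat u)$.

**Part (c): the generalization errors.** Let $u^*=(w^*,v^*)$ be the population saddle point, so that $L(u^*)=\min R$. The definitions give

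$$L(\hat u)\le R(\hat w)\le L(u^*)+\triangle(\hat u),$$

$$R_S(\hat w)\ge L_S(\hat u)\ge L_S(\hat w,v^*)-\triangle_S(\hat u)\ge L_S(u^*)-\triangle_S(u^*)-\triangle_S(\hat u).$$

Apply part (a), and Lemma 4 at $u^*$ with sample size $n$, each with failure probability $\zeta/3$. With (2), they bound the three gaps by $CG^2r/\rho$. The multiplicative Chernoff bound gives, except with probability $\zeta/3$,

$$L(u^*)-L_S(u^*)\le\sqrt{\frac{2M_\ell L(u^*)\log(3/\zeta)}n}\le\iota L(u^*)+\frac{M_\ell\log(3/\zeta)}{2\iota n}.$$

Combining the three displays proves (c). ∎

### A.6. Proof of Corollary 1

(a) We restart on geometrically growing batches, a standard device (compare Feldman, Koren and Talwar 2020). Normalize as before. The diameter bound and the bound $\triangle\le1/2$ in (2) still hold, by the same argument applied to $\mathbb E_zh_z$.

Given $u_0=(w_0,v_0)$, add $\frac1{200}(\|w-w_0\|^2-\|v-v_0\|^2)$ to the loss. The new loss is $\frac1{100}$-SC-SC and 1-Lipschitz in each variable. Call its strong PD population risk $\triangle'$. If $y$ attains $\triangle(u)$, then

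$$\triangle(u)\le\triangle'(u)+\|y-u_0\|^2/200.$$

Since $L$ is 1-SC-SC, both $\|y-u\|$ and $\|u-u^*\|$ are at most $\sqrt{2\triangle(u)}$, and $\|u^*-u_0\|\le\sqrt{2\triangle(u_0)}$. Taking square roots and rearranging,

$$\sqrt{\triangle(u)}\le\tfrac54\sqrt{\triangle'(u)}+\tfrac18\sqrt{\triangle(u_0)}.\tag{6}$$

The claim is trivial for $n<4$. Otherwise let $K=\lfloor\log_2n\rfloor-1$ and start from any fixed point. For $j=K,\dots,1$, run DP-SV on a fresh batch of size $n_j=2\lfloor n/2^{j+1}\rfloor$, with the regularizer centred at the previous output. The batches are disjoint, so the procedure is $(\epsilon,\delta)$-DP.

Apply Theorem 3(a) to stage $j$ with failure probability $\zeta/2^j$. We have $\sqrt{r(n_j,\zeta/2^j)}\le(j+1)2^{j+1}\sqrt r$. Iterating (6) gives, with probability at least $1-\zeta$,

$$\sqrt{\triangle(\hat u)}\le8^{-K}+C\sum_{j\ge1}8^{1-j}(j+1)2^{j+1}\sqrt r=\mathcal O(\sqrt r).$$

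(b) Fix any $(w_0,v_0)\in\mathcal U$ and add $\frac\rho2(\|w-w_0\|^2-\|v-v_0\|^2)$ to the loss, with $\rho=G\sqrt r/B$. The new loss is $\rho$-SC-SC and $2G$-Lipschitz, and $\triangle\le\triangle'+\rho B^2$. Apply Theorem 3(a). ∎

### A.7. Proof of Theorem 4

**Reduction.** Let $\mathcal Z$ be the unit ball of $\mathbb R^p$, and write $\mu=\mathbb Ez$. On centred balls of radius $G/(2\rho)$, take

$$\ell(w,v;z)=\frac\rho2\Big\|w-\frac G{2\rho}z\Big\|^2-\frac\rho2\|v\|^2.$$

Assumptions 1 and 2 hold. The excess primal risk is $\frac{G^2}{8\rho}\|\hat\mu-\mu\|^2$, where $\hat\mu=2\rho\hat w/G$.

For the convex-concave case, use centred balls of radius $B/2$ and $\ell=\frac GB\langle v,w-\frac B2z\rangle$. The excess primal risk is $\frac{GB}4\|\hat\mu-\mu\|$, where $\hat\mu=2\hat w/B$.

It therefore suffices to show that every private estimator $\hat\mu$ has, under some distribution, error at least $c\sqrt r$ with probability greater than $\zeta$. We treat the three terms of (1) separately, each capped at 1. Fix a unit vector $\mathbf e$, and write $[z]$ for the point mass at $z$.

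**A comparison inequality** (compare Karwa and Vadhan 2018). Suppose $\mathcal P=(1-\theta)\mathcal P_0+\theta\mathcal P_1$ and $\mathcal P'=(1-\theta)\mathcal P_0+\theta\mathcal P_2$. Then

$$\mathbb P_{\mathcal P}[\hat\mu\in O]\le e^{2n\theta\epsilon}\big(\mathbb P_{\mathcal P'}[\hat\mu\in O]+n\theta\delta\big).\tag{7}$$

To see this, fix all samples but one, and let $g(z)$ be the probability of $O$ as a function of that sample. Privacy gives $\sup g-\inf g\le2\epsilon\inf g+\delta$. Hence $\mathbb E_{\mathcal P}g\le(1+2\theta\epsilon)\mathbb E_{\mathcal P'}g+\theta\delta$. Changing the $n$ marginals one at a time proves (7).

**The sampling term.** Take the two distributions on $\{\pm\mathbf e\}$ with means $\pm\theta\mathbf e$, where $\theta=\min\{1/2,\sqrt{\log(1/\zeta)/(8n)}\}$. The Kullback–Leibler divergence between their $n$-fold products is

$$n\theta\log\frac{1+\theta}{1-\theta}\le3n\theta^2\le\tfrac38\log(1/\zeta).$$

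By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. So under one of the distributions the estimation error is at least $\theta$ with probability at least $\frac14\zeta^{3/8}>\zeta$.

**The private confidence term.** Let $\lambda=\min\{\log(1/\zeta),\log(1/\delta)\}$ and $\theta=\min\{1,\lambda/(4n\epsilon)\}$. Suppose the error is below $\theta/2$ with probability at least $1-\zeta$ under both $[0]$ and $(1-\theta)[0]+\theta[\mathbf e]$. Applying (7) to $O=\{\|\hat\mu\|<\theta/2\}$ gives

$$0.99\le e^{\lambda/2}(\zeta+n\delta)\le\sqrt\zeta+n\sqrt\delta\le0.11,$$

a contradiction.

**The dimension term.** For $p<100$ this follows from the previous case, so let $p\ge100$. Put

$$\lambda=\min\Big\{\frac p{100},\frac12\log\frac1\delta\Big\}\ge1,\qquad\theta=\min\Big\{1,\frac\lambda{2n\epsilon}\Big\},\qquad J=\Big\lfloor\min\Big\{\frac1\theta,\sqrt{\frac p{100\lambda}}\Big\}\Big\rfloor\ge1.$$

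Then $1\ge J\theta\ge\frac12\min\{1,\sqrt{p\lambda}/(20n\epsilon)\}$. It suffices to rule out an estimator whose error is below $J\theta/10$ with probability at least $0.99$ under every distribution. Suppose one exists.

Draw $b$ uniformly from $[-1,1]^p$. Given $b$, draw $X_1,\dots,X_J\in\{\pm1\}^p$ independently, with independent coordinates and mean $b$. Let $\bar X$ be their average. Run the estimator on samples from

$$(1-J\theta)[0]+\theta\sum_{j=1}^J[X_j/\sqrt p],$$

and let $F$ be the projection of $\sqrt p\,\hat\mu/(J\theta)$ onto $[-1,1]^p$. Accuracy gives $\mathbb E\|F-\bar X\|^2\le p/100+4p/100=p/20$.

Set $W_j=\langle F,X_j-b\rangle$. We use the fingerprinting calculation (see Bun, Steinke and Ullman 2017). For $g_l(b)=\mathbb E[F_l\mid b]$, differentiating the product law of the $X_{jl}$ gives

$$(1-b_l^2)\,\partial_lg_l(b)=\mathbb E\Big[F_l\sum_j(X_{jl}-b_l)\,\Big|\,b\Big].$$

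Integrate by parts in $b_l$ and sum over $l$. Since $\mathbb E\langle\bar X,b\rangle=\mathbb E\|b\|^2=p/3$, Cauchy–Schwarz gives

$$\sum_j\mathbb EW_j=2\,\mathbb E\langle F,b\rangle\ge2\Big(\frac p3-\sqrt{\frac p{20}\cdot\frac p3}\Big)>0.4\,p.\tag{8}$$

Now replace $X_j$ in the data distribution by a conditionally independent copy. The resulting $F'$ is independent of $X_j$ given $b$. Hoeffding's inequality gives $\mathbb P[\langle F',X_j-b\rangle>t]\le e^{-t^2/(2p)}$. Apply (7) conditionally on $b$, on all the $X$'s and on the copy, and then average:

$$\mathbb P[W_j>t]\le e^\lambda\big(e^{-t^2/(2p)}+n\theta\delta\big).$$

We have $W_j\le2p$. Bounding the probability by 1 for $t\le\sqrt{2p\lambda}$ and integrating the remaining tail,

$$\mathbb EW_j\le\sqrt{2p\lambda}+\sqrt{\pi p/2}+2p\,e^\lambda n\theta\delta\le3\sqrt{p\lambda}+2p\,\theta n\sqrt\delta.$$

Summing over $j$ gives at most $0.3p+0.02p$, which contradicts (8). ∎
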